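# FINITELY SUPPORTED MULTIPLIERS IN CONVEX INFINITE PROGRAMMING: A SHARP SMOOTHNESS THRESHOLD FOR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs on arbitrary Banach spaces with inequality constraints indexed by a compact subset of $\mathbb R^d$. The constraint functions are assumed to define a mapping into the Hölder space $C^\alpha$ that is Lipschitzian on bounded sets. We prove that if $\kappa<\alpha$, then for almost every right-hand side in $C^\kappa$, in the sense of prevalence, each optimal solution has exactly one Lagrange multiplier, and this multiplier is finitely supported. No constraint qualification is imposed. For costs that are uniformly convex of power $q$, the result holds whenever $\kappa<\alpha q/(q-1)$, and only finitely many constraints are active. Neither bound on $\kappa$ can be increased. With an additional random linear perturbation of the cost, the result extends to a class of nonconvex linearly constrained programs in Hilbert spaces. For reservoir systems with convex costs and Hölder continuous operating rates, it yields finitely supported storage multipliers for almost every initial storage and continuous inflow rate.

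**Key words.** semi-infinite and infinite programming, Karush–Kuhn–Tucker conditions, Farkas–Minkowski property, prevalence, state constraints, water resources

**AMS subject classifications.** 90C34, 90C46, 49J52, 28C20

## 1. Introduction

We consider programs of the form

$$\text{minimize }\varphi(x)\ \text{ subject to }\ g(x,t)\le b(t),\quad t\in T, \tag{1.1}$$

where $\varphi\colon X\to(-\infty,\infty]$ is defined on a Banach space, $T\subset\mathbb R^d$ is nonempty and compact, and the constraints are continuous in $t$. For convex data, a *multiplier* at an optimal solution $\bar x\in\operatorname{dom}\varphi$ is a nonnegative Radon measure $\mu$ on $T$ such that

$$\varphi(x)+\int_T\big(g(x,t)-b(t)\big)\,d\mu(t)\ge\varphi(\bar x)\quad\text{for all }x\in\operatorname{dom}\varphi. \tag{1.2}$$

Such a measure is carried by the active set $T(\bar x):=\{t\in T\mid g(\bar x,t)=b(t)\}$. If $g(x,t)=\langle a_t^*,x\rangle$, a *finitely supported* multiplier amounts to the Karush–Kuhn–Tucker (KKT) condition

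$$0\in\partial\varphi(\bar x)+\sum_{t\in T(\bar x)}\lambda_ta_t^*,\qquad\lambda\in\mathbb R_+^{(T)}. \tag{1.3}$$

In finite dimensions, (1.3) follows from the Slater condition and Carathéodory's theorem [2, section 5.4]. In infinite dimensions, the Slater condition yields only a measure. This measure can have a density, or infinitely many atoms, even in linear-quadratic control [17].

Cánovas, López, Mordukhovich, and Parra [3] derived asymptotic optimality conditions for nonsmooth costs and linear constraints with arbitrary index sets. Their conditions take the form (1.3) under the *Farkas–Minkowski property*, which is the weak\* closedness of the cone generated by the constraint data. (Their two groups of variables are merged here into $x$.) They also proved that this property fails in their own model of water resources unless the set of time instants is finite. Related results [6, 12, 16] obtain finite sums from qualification conditions of a similar nature, while the recent formulas in [4] involve approximately active constraints. This leaves the question of whether (1.3) is exceptional in infinite dimensions.

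We show that for convex programs the answer is governed by smoothness in the index variable. Suppose that $x\mapsto g(x,\cdot)$ maps into $C^\alpha$ and is Lipschitzian on bounded sets. Then finitely supported multipliers exist at the optimal solutions for almost every $b\in C^\kappa$ when

$$\kappa<\alpha\quad\text{for convex costs},\qquad \kappa<\frac{\alpha q}{q-1}\quad\text{for costs uniformly convex of power }q.$$

The numbers $\alpha$ and $\kappa$ may be arbitrarily large, and the dimension of $X$ plays no role. The exceptional set of right-hand sides depends on the cost. We prove that this dependence is unavoidable in general, so the result cannot be derived from any constraint qualification.

The closest earlier results are of two kinds. Generic properties of optimality conditions are known for finite-dimensional decision spaces [7, 19], including the generic finiteness of active sets in smooth semi-infinite programming due to Jongen and Zwier [10]. In probability, the contact sets of Brownian motion with parabolas [8] and with its Lipschitz minorant [1] are discrete. The latter results depend on the roughness of the path: for integrated Brownian motion, the points touched by parabolas form a set of dimension $1/2$ [18]. We know of no earlier general theorem giving generic finite support for infinite-dimensional decisions and differentiable right-hand sides.

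The proof expresses the number of atoms in a discretized program through a divergence and then integrates by parts. This idea comes from the theory of degrees of freedom in statistics [14, 20, 21]. The new step is a locality estimate. It bounds the contribution of all fine scales by one half of the expected number of atoms itself, which gives a bound independent of the discretization.

Section 2 collects the probabilistic tools. Section 3 contains the main results, and section 4 treats nonconvex costs. Section 5 proves sharpness. Section 6 returns to the reservoir model of [3].

Throughout, $C^\kappa$ denotes the Banach space of functions on $\mathbb R^d$ with bounded continuous derivatives up to order $\lfloor\kappa\rfloor$. If $\kappa$ is not an integer, the highest derivatives are also required to be uniformly Hölder with exponent $\kappa-\lfloor\kappa\rfloor$. We write $\mathbb R_+^{(T)}$ for the finitely supported nonnegative families, $|S|$ for cardinality, $\delta_t$ for the Dirac measure, and $\delta(\cdot;\Omega)$ for the indicator function. For $q\in[2,\infty]$ put $q':=q/(q-1)$, with $\infty':=1$ and $1/\infty:=0$.

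## 2. Prevalence and random expansions

A Borel subset $N$ of a Banach or Fréchet space $Y$ is *shy* if there is a separably valued random element $W$ of $Y$ such that $\mathbb P(b+W\in N)=0$ for every $b\in Y$. A property holds for *almost every* $b$ if it holds outside a shy set. Countable unions of shy sets are shy, shy sets have empty interior, and in finite dimensions they are the Borel sets of Lebesgue measure zero [5, 9].

Let $J$ be a disjoint union of finite sets $J_0,J_1,\dots$, called *levels*. We call a system $(\psi_j)_{j\in J}\subset C(T)$ *admissible* if the following hold.

- **(A1)** $\|\psi_j\|_\infty\le1$, and there is $K$ such that at each $t\in T$ at most $K$ functions of each level are nonzero.
- **(A2)** The system contains the constant $1$, and its span is dense in $C(T)$.
- **(A3)** For each $t\in T$ and each neighborhood $U$ of $t$, some $\psi_j$ is nonzero at $t$ and vanishes outside $U$.

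Given numbers $\sigma_\ell>0$ and independent random variables $\xi_j$ with the Laplace density $\frac12e^{-|\theta|}$, put

$$W:=\sum_{\ell\ge0}\sigma_\ell\sum_{j\in J_\ell}\xi_j\psi_j. \tag{2.1}$$

For wavelets, such series are known as Besov priors [11].

**Lemma 2.1** (wavelet systems). *Let $\alpha>0$ and $\kappa\ge0$. There are an admissible system formed by restrictions of functions in $C^\kappa$, linear functionals $\nu_j$ on $C^\alpha$, and a constant $C$ such that $|J_\ell|\le C2^{\ell d}$ and, for $f\in C^\alpha$,*

$$f=\sum_j\nu_j(f)\psi_j\ \text{ uniformly on }T,\qquad|\nu_j(f)|\le C2^{-\ell\alpha}\|f\|_{C^\alpha}\quad(j\in J_\ell). \tag{2.2}$$

*If $\sigma_\ell=2^{-\ell H}$ with $H>\kappa$, then* (2.1) *converges almost surely in $C^\kappa$.*

*Proof.* Take a compactly supported orthonormal wavelet basis whose regularity and number of vanishing moments exceed $\max\{\alpha,\kappa\}+1$. Keep the scaling functions and wavelets whose supports meet $T$, and normalize them in the supremum norm. Then (2.2) is the standard expansion of Hölder functions [15, Chapters 3 and 6]. Add the constant $1$ to level $0$. Add to level $\ell$ those translates of a smooth bump at scale $2^{-\ell}$ that meet $T$, taken along a lattice so that their positivity sets cover $T$. Put $\nu_j:=0$ for the added functions. Properties (A1)–(A3) follow.

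By bounded overlap, the $\ell$th term of (2.1) has $C^\kappa$ norm at most $C\sigma_\ell2^{\ell\kappa}\max_{j\in J_\ell}|\xi_j|$. The expectation of this maximum is at most $1+\log|J_\ell|$, so the expected norms are summable. ∎

**Lemma 2.2** (localized integration by parts). *Let $\xi$ have the Laplace density, and let $s\in[0,1]$. Let $h\colon\mathbb R\to\mathbb R$ be Lipschitzian and satisfy $|h(\theta)-h(\theta')|\le D|\theta-\theta'|^s$ for $\theta\ne\theta'$. If $h$ is constant on a closed interval $I$, possibly empty or unbounded, then*

$$|\mathbb E\,h'(\xi)|\le2D\,\mathbb P(\xi\notin I).$$

*Proof.* Integration by parts gives $\mathbb E\,h'(\xi)=\mathbb E[(h(\xi)-h(0))\operatorname{sgn}\xi]$. Note that $\mathbb E|\xi|^s\le1$. If $0\notin I$, then $\mathbb P(\xi\notin I)\ge1/2$ and $\mathbb E|h(\xi)-h(0)|\le D$.

If $0\in I$, then $|h(\xi)-h(0)|$ vanishes for $\xi\in I$ and is at most $D\operatorname{dist}(\xi,I)^s$ otherwise. Conditionally on $\xi\notin I$, this distance is exponential with mean one. Hence $\mathbb E|h(\xi)-h(0)|\le D\,\mathbb P(\xi\notin I)$. ∎

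## 3. Optimality conditions for convex programs

In this section $\varphi$ is proper, lower semicontinuous (l.s.c.), and convex, and $g(\cdot,t)$ is convex for every $t\in T$. Put

$$D_k:=\{x\in\operatorname{dom}\varphi\mid\|x\|\le k\},$$

where $k$ always denotes a positive integer with $D_k\neq\emptyset$. For $2\le q<\infty$, we call $\varphi$ *$q$-convex* if for each $k$ there is $\gamma_k>0$ such that

$$\varphi\Big(\frac{x+x'}2\Big)\le\frac{\varphi(x)+\varphi(x')}2-\gamma_k\|x-x'\|^q\quad\text{for }x,x'\in D_k. \tag{3.1}$$

Every convex function is called *$\infty$-convex*. We use the following consequence of (3.1). If $x$ minimizes the sum of $\varphi$ and a convex function over a convex subset of $D_k$, then the value at any other point $x'$ of that subset exceeds the minimum by at least $2\gamma_k\|x-x'\|^q$.

**Theorem 3.1** (finitely supported multipliers for almost every right-hand side). *Let $X$ be a Banach space, let $\varphi$ be $q$-convex with $q\in[2,\infty]$, and let $\alpha>0$. Assume that $g(x,t)=G(x)(t)$, where $G\colon X\to C^\alpha$ is Lipschitzian on bounded sets. If $0\le\kappa<\alpha q'$, then almost every $b\in C^\kappa$ has the following properties.*

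(i) *Each optimal solution $\bar x$ of* (1.1) *has exactly one multiplier $\mu$, and $\mu$ is finitely supported.*

(ii) *If $q<\infty$, then $T(\bar x)=\operatorname{supp}\mu$. Thus the active set is finite and strict complementarity holds.*

We derive this theorem from a quantitative statement about the penalized value functions

$$v_k(b):=\inf_{x\in D_k}\Big\{\varphi(x)+k\max_{t\in T}\,[g(x,t)-b(t)]_+\Big\},\qquad b\in C(T). \tag{3.2}$$

They are finite, convex, and $k$-Lipschitzian. Given an admissible system, call $b\in C(T)$ *$k$-regular* if the following hold.

- **(R1)** There is a finitely supported measure $\mu\ge0$ with $-\mu\in\partial v_k(b)$.
- **(R2)** For each $j$, the function $\theta\mapsto v_k(b+\theta\psi_j)$ is differentiable at $0$. If its derivative there is zero, it is constant near $0$.

By (A2) and (R2), the subdifferential at a $k$-regular point is a singleton. The $k$-regular points form a Borel set. Indeed, (R1) with a fixed bound on the number of atoms is a closed condition, because $T$ is compact and the masses are bounded by $k$. Condition (R2) is expressed through the countably many continuous functions $b\mapsto v_k(b+\theta\psi_j)$ with rational $\theta$.

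**Theorem 3.2** (dimension-free bound on the number of atoms). *Let $\varphi$ be $q$-convex, let $(\psi_j)$ be admissible, and let* (2.1) *converge almost surely in $C(T)$. Fix $k$. Suppose that for $x,x'\in D_k$,*

$$g(x,t)=\sum_jg_j(x)\psi_j(t),\qquad|g_j(x)-g_j(x')|\le La_\ell\|x-x'\|\quad(j\in J_\ell), \tag{3.3}$$

*where the sequences $a_\ell\ge0$ and $\eta_\ell:=a_\ell\sigma_\ell^{-1/q'}$ are summable. Put $M:=2kL$ if $q=\infty$ and $M:=L(k/(2\gamma_k))^{1/q}$ otherwise. Choose $\ell_0$ with $4MK\sum_{\ell>\ell_0}\eta_\ell\le1$.*

*Then for every $b\in C(T)$ the point $b+W$ is almost surely $k$-regular, and the corresponding measure $\mu$ satisfies*

$$\mathbb E\,|\operatorname{supp}\mu|\le4+4M\sum_{\ell\le\ell_0}\eta_\ell|J_\ell|. \tag{3.4}$$

*Proof of Theorem* 3.2. We prove (3.4) for finite approximations and then pass to the limit.

*Step 1: finite saddle problems.* Let $F\subset T$ be finite and nonempty, let $Q$ be the convex hull of finitely many points of $D_k$, and let $\varepsilon>0$. Fix a Euclidean norm $|\cdot|$ on the span of $Q$, and put $\Delta:=\{\mu\in\mathbb R^F_+\mid\sum_t\mu_t\le k\}$. For $u\in\mathbb R^F$ define on $Q\times\Delta$

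$$\mathcal L_u(x,\mu):=\varphi(x)+\frac\varepsilon2|x|^2+\sum_{t\in F}\mu_t\big(g(x,t)-u_t\big)-\frac\varepsilon2|\mu|^2 .$$

This function is l.s.c. and strongly convex in $x$, and continuous and strongly concave in $\mu$. It therefore has a unique saddle point $(x(u),\mu(u))$. Put $S(u):=\{t\in F\mid\mu_t(u)>0\}$.

Let $(x,\mu)$ and $(x',\mu')$ be the saddle points for $u$ and $u'$. The difference $\mathcal L_u(x',\mu)-\mathcal L_u(x,\mu')$ is at least $\frac\varepsilon2(|x-x'|^2+|\mu-\mu'|^2)$. Adding the inequality with the roles exchanged gives

$$\varepsilon|x-x'|^2+\varepsilon|\mu-\mu'|^2\le\langle\mu-\mu',u'-u\rangle. \tag{3.5}$$

Thus the saddle point is a Lipschitzian function of $u$. For $q<\infty$, the same argument using (3.1) gives

$$4\gamma_k\|x-x'\|^q\le\langle\mu-\mu',u'-u\rangle\le2k\|u-u'\|_\infty.$$

For $q=\infty$ we use $\|x-x'\|\le2k$ instead. In either case the functions $h_j(u):=g_j(x(u))$ satisfy

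$$|h_j(u)-h_j(u')|\le Ma_\ell\|u-u'\|_\infty^{1/q}\qquad(j\in J_\ell,\ u\ne u'). \tag{3.6}$$

*Step 2: locality.* For $u,\psi\in\mathbb R^F$, consider

$$I:=\{\theta\in\mathbb R\mid\psi\text{ vanishes on }S(u+\theta\psi)\}.$$

This set is closed, because $\mu(\cdot)$ is continuous. For any two of its points the right-hand side of (3.5) is zero, so the two saddle points coincide. Since $\mathcal L_u$ is affine in $u$, the same pair is a saddle point for all intermediate $\theta$. Hence $I$ is a closed interval, possibly empty, on which the saddle point is constant.

*Step 3: counting atoms by a divergence.* For $(x,\mu)\in Q\times\Delta$ put

$$r_t:=g(x,t)-u_t-\varepsilon\mu_t,\qquad e:=\max\{0,\max_{t\in F}r_t\}.$$

The vector $\mu$ maximizes $\mathcal L_u(x,\cdot)$ on $\Delta$ if and only if

$$r_t=e\ \text{ whenever }\mu_t>0,\qquad\sum_t\mu_t=k\ \text{ if }e>0. \tag{3.7}$$

The condition that $x$ minimize $\mathcal L_u(\cdot,\mu)$ does not involve $u$. Let $e(u)$ be the value of $e$ at the saddle point, and put

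$$\Phi_t(u):=g(x(u),t)-\varepsilon\mu_t(u)-e(u).$$

The countably many functions $h_j,\mu_t,e,\Phi_t$ are Lipschitzian. Let $u$ be a point where all of them are differentiable.

If $t\in S(u)$, then $\Phi_t(u')=u'_t$ for $u'$ near $u$, and so $\partial\Phi_t/\partial u_t=1$. If $t\notin S(u)$, increasing $u_t$ preserves (3.7) with the same $x$, $\mu$, and $e$, because $e$ is either zero or attained on $S(u)$. In that case $\partial\Phi_t/\partial u_t=0$. Therefore

$$|S(u)|=\operatorname{div}\Phi(u).$$

If $e(u)>0$, adding a small constant $\theta$ to all coordinates of $u$ preserves the saddle point and replaces $e$ by $e-\theta$. If $e(u)=0$, then $\nabla e(u)=0$ since $e\ge0$. In both cases $-\sum_t\partial e/\partial u_t\le1$.

For each $t$, the terms of the series $g(x(u),t)=\sum_jh_j(u)\psi_j(t)$ have summable Lipschitz constants, by (A1) and (3.3). We may thus differentiate termwise. Writing $\partial_j$ for the derivative in the direction $\psi_j|_F$, we obtain

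$$|S(u)|\le1-\varepsilon\operatorname{div}\mu(u)+\sum_j\partial_jh_j(u). \tag{3.8}$$

The sum of the absolute values of the terms in this series is bounded independently of $u$.

*Step 4: taking expectations.* By (A2) there are a finite set $J'\subset J$ and vectors $m_j\in\mathbb R^F$ such that $z=\sum_{j\in J'}\langle m_j,z\rangle\psi_j|_F$ for all $z\in\mathbb R^F$. In particular, the random vector $u:=(b+W)|_F$ has a density. By Rademacher's theorem, (3.8) holds at $u$ almost surely.

We have $\operatorname{div}\mu=\sum_{j\in J'}\partial_j\langle m_j,\mu\rangle$ and $|\langle m_j,\mu\rangle|\le k|m_j|$. Lemma 2.2, applied in the variable $\xi_j$ with $s=0$ and $I=\emptyset$, bounds $|\mathbb E\operatorname{div}\mu(u)|$ by a constant $C_F$ independent of $\varepsilon$. From now on we require $\varepsilon C_F\le1$.

Fix $j\in J_\ell$ and condition on all variables except $\xi_j$, so that $u=u^0+\sigma_\ell\xi_j\psi_j|_F$. Apply Lemma 2.2 to $\theta\mapsto h_j(u^0+\sigma_\ell\theta\psi_j|_F)$. By (3.6) we can take $s=1/q$ and $D=Ma_\ell\sigma_\ell^{1/q}$, and Step 2 supplies the interval. Dividing by $\sigma_\ell$ and averaging over the other variables gives

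$$\mathbb E\,\partial_jh_j(u)\le2M\eta_\ell\,\mathbb P\big(\psi_j(t)\neq0\text{ for some }t\in S(u)\big).$$

By (A1), the last event occurs for at most $K|S(u)|$ indices of each level. Hence $N:=\mathbb E|S(u)|$ satisfies

$$N\le2+2M\sum_{\ell\le\ell_0}\eta_\ell|J_\ell|+2MKN\sum_{\ell>\ell_0}\eta_\ell .$$

The last term is at most $N/2$, and $N\le|F|<\infty$. Thus $N$ is bounded by the right-hand side of (3.4), independently of $F$, $Q$, and $\varepsilon$.

*Step 5: passage to the limit.* Choose increasing finite sets $F_n$ with dense union in $T$. Since $C(T)\times\mathbb R$ is separable, there are points $x_n\in D_k$ whose images under $x\mapsto(g(x,\cdot),\varphi(x))$ are dense in the image of $D_k$. Let $Q_n:=\operatorname{co}\{x_1,\dots,x_n\}$. Choose $\varepsilon_n$ with

$$\varepsilon_nC_{F_n}\le1,\qquad\varepsilon_n\big(k^2+\max_{x\in Q_n}|x|^2\big)\to0.$$

For $f\in C(T)$, let $v^n(f)$ and $\mu^n(f)$ be the saddle value and the measure obtained for $u=f|_{F_n}$. By (A1) and (3.3), the family $\{g(x,\cdot)\mid x\in D_k\}$ is relatively compact in $C(T)$. The maxima of $g(x,\cdot)-f$ over $F_n$ therefore converge to those over $T$, uniformly in $x\in D_k$. It follows that $v^n(f)\to v_k(f)$ for every $f$. Moreover,

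$$v^n(f')\ge v^n(f)-\langle\mu^n(f),f'-f\rangle\quad\text{for all }f'\in C(T). \tag{3.9}$$

By Step 4 and Fatou's lemma, the expectation of $N_*:=\liminf_n|\operatorname{supp}\mu^n(b+W)|$ is bounded by the right-hand side of (3.4). Whenever $N_*<\infty$, a subsequence of these measures converges weak\* to a measure $\mu\geq0$ with at most $N_*$ atoms. Passing to the limit in (3.9) gives $-\mu\in\partial v_k(b+W)$. This proves (R1) almost surely.

Finally, on each line parallel to $\psi_j$, the requirement in (R2) fails on at most a countable set. This set consists of the kinks of a convex function of one variable and the endpoints of its interval of minimizers. Conditioning on all variables except $\xi_j$ shows that (R2) holds almost surely. ∎

*Proof of Theorem* 3.1. Choose $H\in(\kappa,\alpha q')$ and use Lemma 2.1 with $\sigma_\ell=2^{-\ell H}$. Then (3.3) holds for every $k$ with $g_j=\nu_j\circ G$ and $a_\ell=2^{-\ell\alpha}$. The numbers $\eta_\ell=2^{-\ell(\alpha-H/q')}$ are summable. Put

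$$m(b):=\inf_{x\in\operatorname{dom}\varphi}\ \max_{t\in T}\big(g(x,t)-b(t)\big).$$

This function is either continuous or identically $-\infty$, and $m(b+\theta)=m(b)-\theta$ for constants $\theta$. Since the system contains the constant $1$, we have $m(b+W)\ne0$ almost surely.

Let $\mathcal R$ be the Borel set of all $b\in C(T)$ that are $k$-regular for every $k$ and satisfy $m(b)\ne0$. Theorem 3.2 yields

$$\mathbb P(b+W\in\mathcal R)=1\quad\text{for every }b\in C(T). \tag{3.10}$$

Since $W$ is a separably valued random element of $C^\kappa$, it remains to verify (i) and (ii) for $b\in\mathcal R$.

Let $\bar x$ be optimal. Feasibility gives $m(b)\le0$, and hence $m(b)<0$. This is the Slater condition, under which a convex program with finite optimal value has a multiplier [13, section 8.3].

Let $\mu$ be any multiplier, and take $k\ge\max\{\|\bar x\|,\mu(T)\}$. From (1.2) and (3.2) we get

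$$v_k(b)=\varphi(\bar x),\qquad v_k(f)\ge\varphi(\bar x)-\langle\mu,f-b\rangle\quad(f\in C(T)).$$

So $-\mu$ is the unique subgradient of $v_k$ at $b$, and it is finitely supported. Any two multipliers can be treated with the same $k$, and so they coincide. This proves (i).

Now let $q<\infty$ and $t\notin\operatorname{supp}\mu$. By (A3), some $\psi_j$ is nonzero at $t$ and vanishes on $\operatorname{supp}\mu$. By (R2), $v_k(b+\theta\psi_j)=\varphi(\bar x)$ for small $|\theta|$. Fix such a $\theta$, and let $(x_n)$ be a minimizing sequence in (3.2) for $b+\theta\psi_j$. Its objective values are at least

$$\varphi(x_n)+\langle\mu,g(x_n,\cdot)-b\rangle\ge\varphi(\bar x)+2\gamma_k\|x_n-\bar x\|^q .$$

Thus $x_n\to\bar x$, and lower semicontinuity shows that the penalty term vanishes at $\bar x$. This means $g(\bar x,\cdot)\le b+\theta\psi_j$ on $T$. Choosing $\theta$ with $\theta\psi_j(t)<0$ gives $t\notin T(\bar x)$, which proves (ii). ∎

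The same argument covers infinitely differentiable data.

**Corollary 3.3** (linear constraints with $C^\infty$ data). *Let $g(x,t)=(Ax)(t)$, where the linear operator $A\colon X\to C^\alpha$ is bounded for every $\alpha$. Then assertion* (i) *of Theorem* 3.1 *holds for almost every $b$ in the Fréchet space $C^\infty:=\bigcap_\kappa C^\kappa$.*

*Proof.* Take a cube containing $T$ in its interior and a smooth cutoff $\chi$, supported inside the cube, with $\chi=1$ on $T$. We use one function per level, so $K=1$.

On the even levels list the real trigonometric monomials of the cube in order of frequency, and let $g_j(x)$ be the Fourier coefficients of $\chi Ax$. The norms $a_\ell$ of these functionals decay faster than every power of $\ell$. Put $\sigma_\ell:=a_\ell^{1/2}+2^{-\ell}$. On the odd levels list smooth bumps ensuring (A3), with $g_j:=0$, $a_\ell:=0$, and $\sigma_\ell:=2^{-\ell}/(1+\|\psi_j\|_{C^\ell})$.

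Then $W$ converges almost surely in every $C^\kappa$, and $\sum a_\ell/\sigma_\ell\le\sum a_\ell^{1/2}<\infty$. The preceding proof applies with $q=\infty$. ∎

*Remark* 3.4 (state constraints of arbitrary order). Consider $y^{(n)}=x$ on $[0,1]$ with fixed initial values, controls $x\in L^2$, and the constraint $y\le b$. Let the cost be l.s.c. and strongly convex in $x$. Closed convex control constraints may be included in its domain. Here $\alpha=n-\frac12$ and $q=2$. For $\kappa<2n-1$ and almost every $b\in C^\kappa$, the optimal trajectory, if there is one, touches the constraint only finitely many times. Boundary arcs and accumulations of contact points as in [17] are therefore exceptional in these classes.

*Remark* 3.5 (comparison with Carathéodory's bound). In the setting of Theorem 3.1, put $\rho:=\alpha-H/q'$. One can choose $\ell_0$ with $2^{\ell_0\rho}\le C(1+M)$, so the bound (3.4) is at most $C(1+M)^{1+d/\rho}$. It involves neither $b$ nor the dimension of $X$, and so it is also informative for semi-infinite programs with many variables.

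## 4. Optimality conditions for nonconvex costs

We next allow costs whose nonconvex part has compact second derivatives. As is customary in genericity results [7, 19], the cost is also perturbed by a linear term.

**Theorem 4.1** (KKT conditions at all local minimizers). *Let $X$ be a separable Hilbert space, and let $g(x,t)=\langle a_t^*,x\rangle=(Ax)(t)$ with $A\colon X\to C^\alpha$ bounded and linear. Let $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is proper, l.s.c., and strongly convex, and $\varphi_2$ is of class $C^2$ with compact Hessians. Fix a nondegenerate Gaussian measure $\Gamma$ on $X$, and let $0\le\kappa<2\alpha$.*

*Then for almost every $b\in C^\kappa$ the following holds for $\Gamma$-almost every $c\in X$. Each local minimizer $\bar x$ of $\varphi-\langle c,\cdot\rangle$ under the constraints of* (1.1) *has a finite active set, and there are $\lambda_t>0$ such that*

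$$c\in\partial\varphi_1(\bar x)+\nabla\varphi_2(\bar x)+\sum_{t\in T(\bar x)}\lambda_ta_t^*. \tag{4.1}$$

*Proof.* Choose an orthonormal basis in which $\Gamma$ is a product measure, and let $P_n$ be the projection onto the first $n$ basis vectors. For a compact operator $E$ we have $\|E-P_nEP_n\|\to0$. Together with the continuity of the Hessian of $\varphi_2$, this shows that each point is the center of a closed ball $B$ on which $\varphi+\frac\Lambda2\|P\,\cdot\|^2$ is strongly convex, for some $P=P_n$ and $\Lambda>0$. Countably many interiors of such balls cover $\operatorname{dom}\varphi$. It therefore suffices to treat local minimizers in the interior of one of them.

For $w\in X$ consider the $2$-convex cost

$$f_w:=\varphi+\delta(\cdot;B)+\tfrac\Lambda2\|P\,\cdot\|^2-\langle w,\cdot\rangle ,$$

and let $\mathcal R_w$ be the corresponding set in (3.10). The random element $W$ and the function $m$ do not depend on $w$, and the functions $v_k$ are jointly continuous in $(b,w)$. Hence $\{(b,w)\mid b\in\mathcal R_w\}$ is Borel, by the argument following (R2). By (3.10) and Fubini's theorem, for almost every $b\in C^\kappa$ the Borel set $N_b:=\{w\mid b\notin\mathcal R_w\}$ is $\Gamma$-null.

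Fix such a $b$. We may assume that $B\cap\operatorname{dom}\varphi$ contains a feasible point. By strong convexity, $f_w$ has a unique feasible minimizer $x(w)$, which is Lipschitzian in $w$. The Lipschitzian mapping

$$\Theta(w):=w-\Lambda Px(w)$$

preserves every translate of the finite-dimensional space $PX$. On each translate it sends Lebesgue null sets to Lebesgue null sets. The set $\Theta(N_b)$ is analytic and hence $\Gamma$-measurable, so it is $\Gamma$-null by Fubini's theorem.

Let $c\notin\Theta(N_b)$, let $\bar x\in\operatorname{int}B$ be a local minimizer, and put $w:=c+\Lambda P\bar x$. On $B$, the function $f_w$ differs by a constant from

$$\varphi-\langle c,\cdot\rangle+\tfrac\Lambda2\|P(\cdot-\bar x)\|^2.$$

So $\bar x$ is a local, and hence global, feasible minimizer of $f_w$. Thus $\bar x=x(w)$ and $c=\Theta(w)$, which forces $b\in\mathcal R_w$. Both assertions of Theorem 3.1 therefore hold for $f_w$. Since $\partial f_w(\bar x)=\partial\varphi_1(\bar x)+\nabla\varphi_2(\bar x)-c$, they give (4.1). ∎

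## 5. Sharpness of the results

We first show that the bounds on $\kappa$ cannot be increased, even for linear constraints.

**Proposition 5.1** (sharpness of the threshold). *Let $\alpha>0$.*

(i) *If $\kappa\ge\alpha$ and $T$ is infinite, there is a linear program satisfying the assumptions of Theorem* 3.1 *on $\varphi$ and $G$ that, for every $b\in C^\kappa$, is solvable and has no finitely supported multiplier.*

(ii) *If $2\le q<\infty$ and $\kappa>\alpha q'$, there are a compact set $T\subset\mathbb R$, a $q$-convex cost, and a bounded linear operator $G\colon X\to C^\alpha$ for which the same conclusion holds for all $b$ in a neighborhood of $0$ in $C^\kappa$.*

*Proof.* For (i), take $X=C^\alpha$, $G(x)=x$, and $\varphi(x)=-\int x\,d\mu_0$, where $\mu_0\ge0$ has infinite support in $T$. Then $\bar x=b$ is optimal, and (1.2) forces $\mu=\mu_0$.

For (ii), choose $\beta>\alpha$ with $\rho:=(\kappa-\beta)(q-1)-\beta>0$, and an integer $n>\kappa$. Put $t_j:=2^{-j}$ for $j\ge1$ and $T:=\{0,t_1,t_2,\dots\}$. For a function $f$ on $T$, let $p_j$ be the polynomial of degree less than $n$ that interpolates $f$ at $t_j,\dots,t_{j+n-1}$. With $\Pi(t):=\prod_{i=1}^{n-1}(t-2^{-i})$ we have

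$$p_{j+1}(t)-p_j(t)=c_j(f)\,\Pi(2^jt).$$

Here $c_j$ is a signed measure on $\{t_j,\dots,t_{j+n}\}$ that annihilates polynomials of degree less than $n$. By scaling, its norm does not depend on $j$. Taylor's formula at $0$ gives

$$|c_j(f)|\le C2^{-j\kappa}\|f\|_{C^\kappa}. \tag{5.1}$$

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. Write the elements of $X:=\ell_q$ as $x=(u_0,\dots,u_{n-1},y_1,y_2,\dots)$, and put

$$(Gx)(t):=\chi(t)\sum_{i<n}u_it^i+\sum_{j\ge1}2^{-j\beta}y_j\,(\chi\Pi)(2^jt).$$

This operator is bounded into $C^\alpha$ because $\beta>\alpha$. At $t=t_m$, only the terms with $j\le m-n$ contribute to the second sum. Consequently, the interpolants of $f=Gx$ are

$$p_j(t)=\sum_{i<n}u_it^i+\sum_{1\le i<j}2^{-i\beta}y_i\Pi(2^it).$$

Thus $y_j=2^{j\beta}c_j(Gx)$, and each $u_i$ is a fixed linear combination of the values of $Gx$ at $t_1,\dots,t_n$.

Given $b\in C^\kappa$, let $\bar u_i$ be the coefficients of its interpolant $p_1$, and put $\bar y_j:=2^{j\beta}c_j(b)$. By (5.1) this defines a point $\bar x\in X$. Telescoping gives $(G\bar x)(t_m)=p_m(t_m)=b(t_m)$, so $G\bar x=b$ on $T$ by continuity. In particular, the range of $G$ is dense in $C(T)$, and $G^*$ is injective on measures on $T$.

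Now put

$$\mu_0:=\sum_m2^{-m\rho}\delta_{t_m},\qquad\varphi(x):=\tfrac1q\|x\|^q-\langle\mu_0,Gx\rangle.$$

This cost is $q$-convex by Clarkson's inequality. The derivative of $\frac1q\|\cdot\|^q$ at $\bar x$ equals $G^*\nu$, where

$$\nu=\nu^0+\sum_j\operatorname{sgn}(\bar y_j)|\bar y_j|^{q-1}2^{j\beta}c_j$$

and $\nu^0$ is a measure on $\{t_1,\dots,t_n\}$ of norm at most $C\|b\|_{C^\kappa}^{q-1}$. By (5.1),

$$|\nu(\{t_m\})|\le C\|b\|_{C^\kappa}^{q-1}2^{-m\rho}.$$

For small $\|b\|_{C^\kappa}$, the measure $\mu:=\mu_0-\nu$ is therefore nonnegative and charges every $t_m$. All constraints are active at $\bar x$, and $\nabla\varphi(\bar x)+G^*\mu=0$. Hence $\bar x$ is the optimal solution, and $\mu$ is its only multiplier by the injectivity of $G^*$. ∎

The endpoint $\kappa=\alpha q'$ with $q<\infty$ is not decided here.

A constraint qualification yields (1.3) for all continuous linear costs at once. The next result shows that Theorem 3.1 cannot be obtained in this way.

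**Proposition 5.2** (dependence of the exceptional set on the cost). *Let $T=[0,1]$, $1\le\kappa<2$, $\alpha>\kappa$, $X=C^\alpha$, and $g(x,t)=x(t)$. For almost every $b\in C^\kappa$ there is a continuous linear cost for which* (1.1) *is solvable and has no finitely supported multiplier.*

*Proof.* For each rational subinterval of $T$, the functions whose derivatives have bounded variation on it form a proper Borel subspace of $C^\kappa$. Such a subspace is shy, since it meets each line parallel to a fixed vector outside it at most once. We may thus assume that $b'$ has unbounded variation on every subinterval. Fix an integer $n\ge\alpha$.

We claim that one contact can always be turned into two. Let $x$ be smooth and feasible, with an active point $t_0$ in an open interval $U\subset(0,1)$. Then there is $h\in C_c^\infty(U)$, of arbitrarily small $C^n$ norm, such that $x+h$ is feasible and has two active points in $U$.

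To prove this, we may assume that $t_0$ is the only zero of $f:=b-x$ in $U$. Take $\chi\in C_c^\infty(U)$ equal to $1$ on a compact interval $V$ with $t_0\in\operatorname{int}V$, and put

$$m(z):=\min_{t\in V}\big(f(t)-zt\big),\qquad h_z(t):=\chi(t)\big(m(z)+zt\big).$$

As $z\to0$, the minimizers tend to $t_0$ and $h_z\to0$ in $C^n$. Moreover, $h_z\le f$ on $T$ for small $|z|$, because $f$ is bounded away from zero on $\operatorname{supp}\chi\setminus V$.

Suppose that the minimizer $\tau(z)$ were unique for all small $|z|$. Then $\tau$ would be continuous and satisfy $f'(\tau(z))=z$, so $f'$ would be monotone on a nondegenerate interval. This contradicts the choice of $b$. Hence there are arbitrarily small $z$ with two minimizers, and the claim follows.

Start with a smooth feasible function having an interior active point. A sufficiently concave parabola centered at $1/2$, raised until it touches $b$ and cut off outside $T$, will do. Apply the claim repeatedly, with perturbations of norm less than $2^{-i}$. At step $i$, keep one of the two active points, say $s_i$, and continue in a smaller interval that contains the other point but not $s_i$.

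The limit $\bar x\in C^n$ is feasible and active at the distinct points $s_1,s_2,\dots$. It minimizes $x\mapsto-\sum_i2^{-i}x(s_i)$ over the feasible set, and the only multiplier is $\sum_i2^{-i}\delta_{s_i}$. ∎

## 6. Applications to systems of reservoirs

We return to the model of [3, section 5], with time interval $[0,1]$. Reservoir $i\in\{1,\dots,n\}$ has capacity $c_i>0$, initial content $s_i$, and a continuous inflow rate $r_i$. The decisions are the release rates $x_i$ and the cumulative sales $p_i$, with $p_i(0)=0$. Put

$$B_i(t):=s_i+\int_0^tr_i(\tau)\,d\tau,\qquad y_i(t):=p_i(t)+\int_0^tx_i(\tau)\,d\tau .$$

The storage constraints are

$$0\le B_i(t)-y_i(t)\le c_i,\qquad t\in[0,1],\quad i=1,\dots,n. \tag{6.1}$$

In [3] the decisions are merely continuous. We require the release and selling rates to be Hölder continuous with some fixed exponent $\gamma\in(0,1)$, as they are under ramping limits. The decision space is thus

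$$X:=\{(p,x)\in C^{1+\gamma}([0,1])^n\times C^\gamma([0,1])^n\mid p(0)=0\}.$$

Let $\Omega\subset X$ be a closed convex set that incorporates the bounds on releases, the demand requirements, and any ramping limits. These constraints are not dualized. The problem is to minimize a proper l.s.c. convex cost $\varphi$ over $\Omega$ subject to (6.1).

**Theorem 6.1** (piecewise constant water values). *Fix $\varphi$, $\Omega$, and the capacities. For almost every $(s,r)\in\mathbb R^n\times C([0,1])^n$, each optimal policy admits families $\lambda_i,\mu_i\in\mathbb R_+^{([0,1])}$ with the following properties.*

(i) *Reservoir $i$ is empty at time $t$ if $\lambda_{i,t}>0$, and full if $\mu_{i,t}>0$.*

(ii) *The policy minimizes over $\Omega$, without the constraints* (6.1), *the function*

$$\varphi(p,x)+\sum_{i=1}^n\int_0^1\pi_i(\tau)\big(x_i(\tau)+\dot p_i(\tau)\big)\,d\tau,\qquad\pi_i(\tau):=\sum_{t\ge\tau}(\lambda_{i,t}-\mu_{i,t}). \tag{6.2}$$

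*Proof.* The two inequalities in (6.1) involve the same data, so we first separate them. For an optimal policy, the times at which reservoir $i$ is empty and those at which it is full form disjoint compact sets. Choose disjoint relative neighborhoods $U_i$ and $V_i$ of these sets that are finite unions of closed rational intervals. Keep the first inequality in (6.1) only on $U_i$, and the second only on $V_i$.

The discarded constraints have uniformly positive slack. The policy therefore remains locally optimal, and hence optimal by convexity. There are only countably many patterns $(U_i,V_i)_{i\le n}$, so it suffices to treat one of them. If no constraint is kept, take all multipliers equal to zero.

Otherwise choose smooth functions $\chi_i$ equal to $1$ on $U_i$ and to $-1$ on $V_i$. The remaining constraints read

$$\chi_iy_i\le\chi_iB_i+\tfrac12c_i(1-\chi_i)\quad\text{on }U_i\cup V_i .$$

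Index them by the compact set $T:=\bigcup_i\big(2i+(U_i\cup V_i)\big)\subset\mathbb R$. After a bounded linear extension, the left-hand sides define a bounded linear operator from $X$ into $C^{1+\gamma}$. Apply the proof of Theorem 3.1 to the cost $\varphi+\delta(\cdot;\Omega)$ with $\alpha=1+\gamma$, $\kappa=1$, and $q=\infty$. It provides a Borel set $\mathcal R$ and a random element $W$ of $C^1$ satisfying (3.10).

Adding $\chi_i(t)W(2i+t)$ to $B_i(t)$ adds exactly $W$ to the right-hand side on $T$, since $\chi_i^2=1$ on $U_i\cup V_i$. The mapping $(s,r)\mapsto B$ is an isomorphism onto $C^1([0,1])^n$. Hence the right-hand side belongs to $\mathcal R$ for almost every $(s,r)$, and for such data the multiplier is finitely supported.

Let $\lambda_i$ and $\mu_i$ be its parts on $U_i$ and $V_i$. Assertion (i) is complementary slackness. Substituting $y_i(t)=\int_0^t(x_i+\dot p_i)\,d\tau$ into (1.2) gives (ii). ∎

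The physically natural data, with $0<s_i<c_i$ and $r_i>0$, form an open set, so the theorem applies to almost all of them. Under the stated convexity and regularity assumptions, the marginal value $\pi_i$ of stored water is then a step function that changes only when the reservoir is empty or full. In [3] a finite KKT representation was available only after discretizing time. Theorem 6.1 provides one for the storage constraints on the whole time interval.
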